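\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bla}{\bs{\lambda}}
\newcommand{\bal}{\bs{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Learning Curves for Conic Multi-Task Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Keywords:} Multi-task Learning, Task Weighting, Multiple Kernel Learning, Lower Bounds, Minimax Rates

\begin{abstract}
Conic Multi-task Learning (MTL) trains $T$ classifiers by minimizing a weighted sum of their objectives. Li, Georgiopoulos and Anagnostopoulos proposed it as a way to obtain a lower average test error than equal weights (Average MTL) provide. We determine how far weighting can reduce the worst-case error of support vector machines that share a convex combination of $M$ kernels, for $M$ large. Suppose that each task has $N$ examples and that some combination separates every task with margin $d^{-1/2}$, and let $\eps=d\ln M/(TN)$. Apart from an unavoidable term $d/N$, and up to a factor $O(\ln N)$, the best possible error is $\eps$, whereas Average MTL has error $\min\{\eps^{2/3},\sqrt T\eps\}$. Weights in $[1,r]$ can replace $\eps$ by $\eps/\sqrt r$ in the last expression, until the optimum is reached. They can do no more, even if an oracle selects them together with the regularization parameter. Minimizing the $L_p$-norm of the objectives changes the exponent $2/3$ to $(p+1)/(p+2)$. Task weights can therefore gain a factor of nearly $\sqrt T$, but they must favor the tasks with large objectives. The weights of Li et al.\ do the opposite and gain nothing in the worst-case rate. The results extend to tasks with unequal margins.
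\end{abstract}

\section{Introduction}
\label{sec:intro}

In Multi-task Learning (MTL) \cite{Caruana}, a common way of sharing information is to let all tasks use one kernel, which is found by Multiple Kernel Learning (MKL) \cite{Lanckriet,BLJ,Rakotomamonjy}. The tasks then compete for this kernel, and the learner must decide how much each of them counts. If the samples have equal sizes and performance is measured by the average error, equal weights are the obvious choice. They have also proved hard to beat in experiments with deep networks \cite{Kurin}. Li, Georgiopoulos and Anagnostopoulos \cite{Pareto,Conic} argued that unequal weights can nevertheless generalize better. This paper asks by how much.

We use the model of \cite{Conic}, with the hinge loss and $L_1$-norm MKL. Task $t\in\{1,\dots,T\}$ has $N\ge3$ examples $(x_t^i,y_t^i)$ from a distribution $P_t$ on $\mathcal X\times\{-1,1\}$, and all $TN$ examples are independent. We are given $M\ge2$ measurable kernels $k_m$ with separable feature spaces and $k_m(x,x)\le1$. For $\bth$ in the probability simplex $\Delta\subset\mathbb R^M$, let $\mathcal H_{\bth}$ be the reproducing kernel Hilbert space of $\sum_m\theta_mk_m$, with norm $\|\cdot\|_{\bth}$. Given $C>0$, the Support Vector Machine (SVM) of task $t$ has optimal value
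\begin{equation}
J_t(\bth)\triangleq\min_{w\in\mathcal H_{\bth}}\ \frac12\|w\|_{\bth}^2+C\sum_{i=1}^N\max\{0,1-y_t^iw(x_t^i)\}>0
\label{eq:J}
\end{equation}
and a unique minimizer $w_t$. For weights $\bla\succ\bs0$, \emph{Conic MTL} solves
\begin{equation}
\min_{\bth\in\Delta}\ \sum_{t=1}^T\lambda_tJ_t(\bth).
\label{eq:conic}
\end{equation}
We call $(\bla,\bth)$ a \emph{conic solution} if $\bth$ attains this minimum. The weights may depend on the data. The resulting classifiers $\bs w=(w_1,\dots,w_T)$ are always judged by the unweighted error
\[
er(\bs w)\triangleq\frac1T\sum_{t=1}^TP_t\{Yw_t(X)\le0\}.
\]
\emph{Average MTL} is the case $\bla=\bs1$, which is the SVM version of the multi-task group lasso \cite{BLJ,Rakotomamonjy}. \emph{Pareto-Path MTL} \cite{Pareto} minimizes $\sum_tJ_t(\bth)^p$, and $p<1$ is recommended there. The model proposed in \cite{Conic}, with its box constraint closed, is
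\begin{equation}
\min_{\bth\in\Delta,\,\bla}\ \sum_{t=1}^T\lambda_tJ_t(\bth)\qquad\textit{s.t.}\quad\sum_{t=1}^T\frac1{\lambda_t}\le a,\quad\bs1\preceq\bla\preceq r_\lambda\bs1 .
\label{eq:li}
\end{equation}

The generalization bound of \cite{Conic} cannot separate these methods from Average MTL. It concerns the class $\mathcal F_{\bla}$ defined by $\sum_t\lambda_t\|w_t\|_{\bth}^2\le R$, and it adds the $\bla$-weighted training loss to a multiple of $r_\lambda\mathfrak R(\mathcal F_{\bla})$, where $\mathfrak R$ is the Rademacher complexity. Since $r_\lambda^{-1/2}\mathcal F_{\bs1}\subseteq\mathcal F_{\bla}\subseteq\mathcal F_{\bs1}$, we have $r_\lambda\mathfrak R(\mathcal F_{\bla})\ge\mathfrak R(\mathcal F_{\bs1})$. The weighted loss is also at least the unweighted one. Hence the bound of \cite{Conic} for the fixed choice $\bla=\bs1$ applies to the same classifiers and is never larger. A separation calls for a lower bound on the error of the solutions themselves.

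Other analyses of MTL bound the complexity of a hypothesis space, either globally \cite{Maurer,MPR,Radii,Pentina} or locally \cite{Yousefi}, and bounds for scalarized objectives appear in \cite{Sukenik}. Mehta, Lee and Gray \cite{Mehta} introduced $L_p$ and min-max combinations of task losses, with a guarantee on the chance that a new task has high risk. In sparse regression, the equally weighted group lasso is nearly minimax optimal under restricted eigenvalue conditions \cite{Lounici}. For a single task, the margin bounds for convex combinations \cite{Gronlund,Larsen} leave only logarithmic factors between margin maximization and the best learner. The impossibility results of \cite{HK,HX} concern one target task and sources of unknown relevance. We know of no earlier result in which reweighting the objectives in \eqref{eq:conic} changes the worst-case rate of the average error.

We show that it does, and we find the rates. Suppose that some $\bth^*\in\Delta$ separates every task with margin $d^{-1/2}$, and put
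\begin{equation}
\eps\triangleq\frac{d\ln M}{TN}.
\label{eq:eps}
\end{equation}
Global Rademacher analysis gives an error of order $\sqrt{d/N+\eps}$ \cite{MPR}. Table~\ref{tab:rates} gives the true orders. In particular, Average MTL is polynomially suboptimal for every $C$, suitable weights remove the loss, and decreasing $p$ makes the exponent worse. Section~\ref{sec:lower} contains the lower bounds, which are our main contribution, and Section~\ref{sec:model} shows that they are attained. All proofs are in the Supplementary Material.

\begin{table}[ht]
\centering
\caption{Worst-case error under a common margin $d^{-1/2}$, in the range \eqref{eq:range}. Each entry is to be added to $d/N$ and capped at $1$. Lower bounds hold up to an absolute constant, and upper bounds up to a factor $O(\ln N)$.}
\label{tab:rates}
\medskip
\begin{tabular}{ll}
\toprule
Method & Cost of learning the kernel\\
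\midrule
Average MTL & $\min\{\eps^{2/3},\ \sqrt T\,\eps\}$\\
Problem \eqref{eq:li}, or any weights fixed in advance & at least that of Average MTL\\
Pareto-Path MTL, $0<p<\infty$ & $\min\{\eps^{(p+1)/(p+2)},\ T^{1/(p+1)}\eps\}$\\
Best rule with weights in $[1,r]$ & $\eps+\min\{(\eps^2/r)^{1/3},\ \sqrt{T/r}\,\eps\}$\\
Best learner of any kind & $\eps$\\
\bottomrule
\end{tabular}
\end{table}

Throughout, a prime denotes transposition, and $\preceq$, $\succ$ and powers act on vectors entry by entry. For a non-negative $\bs v\in\mathbb R^T$, the power mean is $\mu_q(\bs v)\triangleq(\frac1T\sum_tv_t^q)^{1/q}$, with $\mu_\infty(\bs v)\triangleq\max_tv_t$. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$. The argument of $J_t$ is omitted when it is the learned $\bth$, and $J_{(1)}\ge\dots\ge J_{(T)}$ are the sorted entries of $\bs J\triangleq[J_1,\dots,J_T]'$.

\section{Generalization Lower Bound}
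\label{sec:lower}

We allow the tasks to differ in difficulty. For $q\in[1,\infty]$, let $\mathcal P_q(d)$ consist of the problems $(P_1,\dots,P_T)$ for which there are $\bth^*\in\Delta$ and $w_t^*\in\mathcal H_{\bth^*}$ such that
\begin{equation}
P_t\{Yw_t^*(X)\ge1\}=1\ \text{ for all }t,\qquad\mu_q(d_1,\dots,d_T)\le d,\quad\text{where }d_t\triangleq\|w_t^*\|_{\bth^*}^2 .
\label{eq:class}
\end{equation}
Necessarily $d_t\ge1$. Table~\ref{tab:rates} is the case $q=\infty$, while $q=1$ corresponds to the class $\mathcal F_{\bs1}$ of \cite{Conic}. The \emph{worst-case error} of a learner is the supremum of $E[er(\bs w)]$ over $\mathcal P_q(d)$. All rates will be expressed through
\begin{equation}
\Psi_u(z)\triangleq\min\{z^{u/(u+1)},\ T^{1/u}z\},\qquad\Psi_\infty(z)\triangleq z,\qquad u(p)\triangleq\frac{p+1}{1+1/q}.
\label{eq:Psi}
\end{equation}

In this section we assume
\begin{equation}
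T\ge2,\qquad64\le d\le N,\qquad M\ge(10TN)^4 ,
\label{eq:range}
\end{equation}
and we use one explicit family of kernels. An input $x=(\bs z,j)\in[-1,1]^M\times\mathbb N$ consists of a feature vector and a tag, and
\begin{equation}
k_m\big((\bs z,j),(\tilde{\bs z},\tilde j)\big)\triangleq z_m\tilde z_m+\sqrt{(1-z_m^2)(1-\tilde z_m^2)}\ \mathbb I\{j=\tilde j\}.
\label{eq:kernels}
\end{equation}
These are the coordinate kernels, padded so that $k_m(x,x)=1$. Thus the lower bounds are not an effect of poor normalization, and the trace-weighted variant of Problem~\eqref{eq:li} in \cite{Conic} reduces to Problem~\eqref{eq:li} itself.

One condition describes how strongly a weighting may favor tasks with large objectives. For $0<p<\infty$ and $1\le r<\infty$, a conic solution is \emph{$(p,r)$-limited} if
\begin{equation}
\lambda_tJ_t\le r\,\lambda_vJ_v\,\max\{1,J_t/J_v\}^p\qquad\text{for all tasks }t,v.
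\label{eq:limited}
\end{equation}

\begin{proposition}
\label{prop:limited}
\textup{(a)} A conic solution with $\bs1\preceq\bla\preceq r\bs1$ is $(1,r)$-limited.
\textup{(b)} A solution of Pareto-Path MTL with exponent $p$, taken with $\bla=\bs J^{p-1}$, is a $(p,1)$-limited conic solution.
\textup{(c)} A solution of Problem~\eqref{eq:li} is a $(1,1)$-limited conic solution, whatever the values of $a$ and $r_\lambda$.
\end{proposition}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:range} and \eqref{eq:kernels}. Let $q\in[1,\infty]$, $0<p<\infty$ and $1\le r<\infty$, and suppose that
\begin{equation}
\eps\le\eta\le\min\Big\{\frac14,\ 10^{-6}\,\Psi_{u(p)}\big(r^{-1/(p+1)}\eps\big)\Big\}.
\label{eq:eta}
\end{equation}
There is a problem in $\mathcal P_q(d)$ on which, with probability at least $0.9$,
\[
er(\bs w)\ge\eta/2\qquad\text{for every $C>0$ and every $(p,r)$-limited conic solution.}
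\]
If \eqref{eq:eta} holds with $p=r=1$, then for each fixed $\bla\succ\bs0$ there is also such a problem for the conic solutions with these weights.
\end{theorem}

The conclusion holds for all the solutions at once. It is therefore unaffected if $\bla$, $C$ and the choice among tied minimizers are made by cross-validation, or with full knowledge of the distributions.

The construction has a majority and a minority of tasks. The majority is equally well served by any of $M-1$ kernels. For the minority these kernels are noisy, and only the one remaining kernel, which is useless to the majority, predicts reliably. At no cost to the majority, the optimizer can select those of the $M-1$ kernels whose noise happens to fit the minority's training labels. This keeps the minority's objectives so small that, under \eqref{eq:limited}, the reliable kernel receives coefficient exactly zero. The memorization of a minority by noise features also appears in \cite{Sagawa}, for a single minimum-norm classifier. Here it is driven by the majority's indifference among kernels, and this determines the exponents.

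For comparison we need a bound that applies to all learners. It follows by the classical argument of \cite{EHKV}, which was used for voting classifiers in \cite{Gronlund}.

\begin{theorem}
\label{thm:all}
Assume \eqref{eq:range} and \eqref{eq:kernels}. The worst-case error of every learner, randomized or not, is $\gtrsim\min\{1,\ d/N+\Psi_q(\eps)\}$.
\end{theorem}

\begin{corollary}
\label{cor:lower}
Assume \eqref{eq:range} and \eqref{eq:kernels}. A learner that always returns a $(p,r)$-limited conic solution, for a value of $C$ of its choice, has worst-case error
\begin{equation}
\gtrsim\ \min\Big\{1,\ \frac dN+\Psi_q(\eps)+\Psi_{u(p)}\big(r^{-1/(p+1)}\eps\big)\Big\}.
\label{eq:lower}
\end{equation}
The bound with $p=r=1$ also holds for Conic MTL with any fixed weights.
\end{corollary}

\section{A Matching MTL Model}
\label{sec:model}

The results of this section hold for arbitrary kernels as in Section~\ref{sec:intro}, and \eqref{eq:range} is not needed. Theorem~\ref{thm:main} suggests that weight should go to the tasks that the current kernel serves badly. Accordingly, we maximize over $\bla$ where Problem~\eqref{eq:li} minimizes. For $r\in[1,\infty]$ and $1/q+1/q^*=1$, consider the convex problem
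\begin{equation}
\min_{\bth\in\Delta}\ \max_{\bla\in\Lambda}\ \sum_{t=1}^T\lambda_tJ_t(\bth),\qquad\Lambda\triangleq\{\bla:\ \bs1\preceq\bla\preceq r\bs1,\ \mu_{q^*}(\bla)\le2\}.
\label{eq:model}
\end{equation}
By the minimax theorem, each minimizer is part of a saddle point, which is a conic solution with weights in $[1,r]$. The model requires no knowledge of $d$. It combines the capped weights implicit in the $\alpha$-minimax MTL of \cite{Mehta} with the dual-norm constraint used in \cite{Pareto} for $p\ge1$. What is new is its guarantee. Put
\[
\overline\Psi_u(z)\triangleq\min\{\Psi_u(z)\ln N,\ u\,z^{u/(u+1)}\},\qquad\overline\Psi_\infty(z)\triangleq z\ln N .
\]

\begin{theorem}
\label{thm:model}
Let the problem belong to $\mathcal P_q(d)$, and let $C\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every solution of Problem~\eqref{eq:model} satisfies
\begin{equation}
er(\bs w)\lesssim\frac{d\ln N}{N}+\overline\Psi_q(\eps)+\overline\Psi_{u(1)}\big(\eps/\sqrt r\big)+\frac{\ln(1/\delta)}{TN}.
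\label{eq:upper}
\end{equation}
\end{theorem}

Integrating over $\delta$ gives the same bound for the expected error, without its last term. This matches \eqref{eq:lower} with $p=1$ up to a factor $O(\ln N)$. Hence Problem~\eqref{eq:model} is nearly optimal among all rules with weights in $[1,r]$, for every $r$. For $r=\infty$ the third term vanishes, and the model is nearly optimal among all learners. When $q=\infty$, a range of $r=\min\{T,1/\eps\}$ already suffices for this (for $\eps\le1$).

\subsection{The Pareto Path}

The same method determines the learning curves of Pareto-Path MTL, including Average MTL.

\begin{theorem}
\label{thm:path}
Let the problem belong to $\mathcal P_q(d)$, let $C\ge1$ and $0<\delta<1$, and let $p\in(0,\infty)$ satisfy $1/q\le p\le q$. With probability at least $1-\delta$, every solution of Pareto-Path MTL satisfies
\[
er(\bs w)\lesssim\frac{d\ln N}{N}+\overline\Psi_{u(p)}(\eps)+\frac{\ln(1/\delta)}{TN}.
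\]
\end{theorem}

Again this matches Corollary~\ref{cor:lower} up to $O(\ln N)$. With $u=u(p)$, the logarithm disappears whenever
\[
\max\{1/T,\ d\ln N/N\}\le\eps^{u/(u+1)}\le1.
\]
In the setting of Section~\ref{sec:lower}, the worst-case error is then $\Theta(\eps^{u/(u+1)})$, with constants depending only on $p$. The exponent increases with $p$ and reaches the optimal value $q/(q+1)$ at $p=q$. Average MTL has exponent $2q/(3q+1)$, which is optimal for $q=1$ and for no larger $q$.

As an example, take $q=\infty$, $d=64$, $M=2^T$ and $N=\lceil T^{3/2}\rceil$, and let $T$ grow. The worst-case error is $\Theta(T^{-9/10})$ for Pareto-Path MTL with $p=1/2$, $\Theta(T^{-1})$ for Average MTL, and $\Omega(T^{-1})$ for Problem~\eqref{eq:li}. For Problem~\eqref{eq:model} with $r=T$ it is $O(T^{-3/2}\ln T)$.

Two facts underlie Theorems~\ref{thm:model} and \ref{thm:path}. The first says that a conic solution controls one more power of the objectives than it minimizes. It is an SVM analogue of the variational inequality for $\alpha$-fair allocations \cite{MoWalrand}.

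\begin{proposition}
\label{prop:moment}
Under \eqref{eq:class}, almost surely every conic solution, for every $C>0$, satisfies
\[
\sum_{t=1}^T\lambda_t\frac{J_t^2}{d_t}\le2\sum_{t=1}^T\lambda_tJ_t .
\]
\end{proposition}

The second says that the factor $\ln M$ is paid only once for all tasks whose objectives lie well below a common level $\tau$.

\begin{theorem}
\label{thm:margin}
Fix $\tau>0$ and $0<\delta<1$. For any distributions $P_t$, with probability at least $1-\delta$, the minimizers in \eqref{eq:J} satisfy, for all $\bth\in\Delta$ and all $C\ge1$,
\[
er(\bs w)\lesssim\frac1T\sum_{t=1}^T\Big(\frac{J_t\ln N}{N}+e^{-\tau/J_t}\Big)+\frac{\tau\ln M+\ln(1/\delta)}{TN}.
\]
\end{theorem}

\section{Conclusions}

The thesis of \cite{Conic}, that unequal weights can improve the average error, holds in a strong form: they can change the exponent of the learning curve. The improvement also has a precise limit. In the cost of learning the kernel, weights of range $r$ are worth a factor $\sqrt r$ in sample size, until the minimax rate is reached. This gain is obtained by maximizing over the weights, and it is unavailable to Problem~\eqref{eq:li} and to the Pareto path with $p<1$.

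These are worst-case statements about $L_1$-norm MKL without an offset, on separable tasks. The separation appears only for large dictionaries. For $q=\infty$, our bounds exhibit it when $\ln M$ is large compared with $\sqrt T\ln N$, as can happen when kernels are indexed by subsets of variables \cite{Bach}. It therefore does not conflict with the experiments of \cite{Pareto,Conic}, which use eleven kernels. We have not removed the factor $\ln N$ in all regimes, and for Pareto-Path MTL with $p\notin[1/q,q]$ we prove only the lower bound.

\begin{thebibliography}{99}
\small
\bibitem{Bach} F.~Bach. Exploring large feature spaces with hierarchical multiple kernel learning. \emph{NIPS}, 2008.
\bibitem{BLJ} F.~Bach, G.~Lanckriet and M.~Jordan. Multiple kernel learning, conic duality, and the SMO algorithm. \emph{ICML}, 2004.
\bibitem{Caruana} R.~Caruana. Multitask learning. \emph{Machine Learning}, 28, 1997.
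\bibitem{Catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem{EHKV} A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.
\bibitem{GH} A.~Giannopoulos and M.~Hartzoulaki. Random spaces generated by vertices of the cube. \emph{Discrete and Computational Geometry}, 28, 2002.
\bibitem{Gronlund} A.~Gr{\o}nlund, L.~Kamma, K.~G.~Larsen, A.~Mathiasen and J.~Nelson. Margin-based generalization lower bounds for boosted classifiers. arXiv:1909.12518.
\bibitem{HK} S.~Hanneke and S.~Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 50, 2022.
\bibitem{HX} S.~Hanneke and M.~Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.
\bibitem{Kurin} V.~Kurin, A.~De~Palma, I.~Kostrikov, S.~Whiteson and M.~P.~Kumar. In defense of the unitary scalarization for deep multi-task learning. \emph{NeurIPS}, 2022.
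\bibitem{Lanckriet} G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui and M.~Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR}, 5, 2004.
\bibitem{LST} J.~Langford and J.~Shawe-Taylor. PAC-Bayes and margins. \emph{NIPS}, 2002.
\bibitem{Larsen} K.~G.~Larsen and N.~Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.
\bibitem{Conic} C.~Li, M.~Georgiopoulos and G.~C.~Anagnostopoulos. Conic multi-task classification. arXiv:1408.4714.
\bibitem{Radii} C.~Li, M.~Georgiopoulos and G.~C.~Anagnostopoulos. Multi-task classification hypothesis space with improved generalization bounds. arXiv:1312.2606.
\bibitem{Pareto} C.~Li, M.~Georgiopoulos and G.~C.~Anagnostopoulos. Pareto-path multi-task multiple kernel learning. arXiv:1404.3190.
\bibitem{Lounici} K.~Lounici, M.~Pontil, A.~Tsybakov and S.~van~de~Geer. Oracle inequalities and optimal inference under group sparsity. arXiv:1007.1771.
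\bibitem{Maurer} A.~Maurer. Bounds for linear multi-task learning. \emph{JMLR}, 7, 2006.
\bibitem{MPR} A.~Maurer, M.~Pontil and B.~Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. \emph{COLT}, 2014.
\bibitem{Mehta} N.~Mehta, D.~Lee and A.~Gray. Minimax multi-task learning and a generalized loss-compositional paradigm for MTL. \emph{NIPS}, 2012.
\bibitem{MoWalrand} J.~Mo and J.~Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Transactions on Networking}, 8, 2000.
\bibitem{Pentina} A.~Pentina and S.~Ben-David. Multi-task and lifelong learning of kernels. arXiv:1602.06531.
\bibitem{Rakotomamonjy} A.~Rakotomamonjy, R.~Flamary, G.~Gasso and S.~Canu. $\ell_p$-$\ell_q$ penalty for sparse linear and sparse multiple kernel multitask learning. \emph{IEEE Transactions on Neural Networks}, 22, 2011.
\bibitem{Sagawa} S.~Sagawa, A.~Raghunathan, P.~W.~Koh and P.~Liang. An investigation of why overparameterization exacerbates spurious correlations. \emph{ICML}, 2020.
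\bibitem{SFBL} R.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.
\bibitem{Sukenik} P.~S\'uken\'ik and C.~Lampert. Generalization in multi-objective machine learning. \emph{Neural Computing and Applications}, 2024.
\bibitem{Szarek} S.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58, 1976.
\bibitem{Yousefi} N.~Yousefi, Y.~Lei, M.~Kloft, M.~Mollaghasemi and G.~C.~Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. arXiv:1602.05916.
\end{thebibliography}

\newpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We begin with the optimality conditions and a lemma on random signs. The lower bounds come next, and the upper bounds last.

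\subsection{Preliminaries}

Checking the two cases of the minimum in \eqref{eq:Psi} shows that $\Psi=\Psi_u(z)$ satisfies, for $z>0$,
\begin{equation}
\Psi=z\,\min\{T,1/\Psi\}^{1/u}.
\label{eq:fixed}
\end{equation}
If $0<\eta\le\Psi$ and $s=\lceil\eta T\rceil$, then $s\le2\max\{1,\Psi T\}$, and therefore
\begin{equation}
z\,(T/s)^{1/u}\ge2^{-1/u}\,\Psi .
\label{eq:round}
\end{equation}

Let $\bs Q_t^m$ be the matrix with entries $y_t^iy_t^jk_m(x_t^i,x_t^j)$, and let $\bs Q_t(\bth)\triangleq\sum_m\theta_m\bs Q_t^m$. SVM duality states that
\begin{equation}
J_t(\bth)=\max_{\bal\in[0,C]^N}\ \bs1'\bal-\tfrac12\bal'\bs Q_t(\bth)\bal ,
\label{eq:dual}
\end{equation}
and that any maximizer $\bal_t$ gives $w_t=\sum_m\theta_m\sum_i\alpha_t^iy_t^ik_m(x_t^i,\cdot)$, with $\|w_t\|_{\bth}^2=\bal_t'\bs Q_t(\bth)\bal_t$. In particular, $J_t$ is convex and Lipschitz in $\bth$. The sum $A_t\triangleq\bs1'\bal_t$ equals $J_t+\frac12\|w_t\|_{\bth}^2$. Since $\frac12\|w_t\|_{\bth}^2\le J_t$,
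\begin{equation}
\|w_t\|_{\bth}^2\le A_t,\qquad J_t\le A_t\le2J_t,\qquad A_t\le CN .
\label{eq:A}
\end{equation}
The next lemma is the usual optimality condition of MKL \cite{BLJ}.

\begin{lemma}
\label{lem:kkt}
For a conic solution $(\bla,\bth)$, the maximizers $\bal_t$ in \eqref{eq:dual} can be chosen so that every $m$ with $\theta_m>0$ maximizes $G_m\triangleq\sum_t\lambda_t\bal_t'\bs Q_t^m\bal_t$.
\end{lemma}

\begin{proof}
The function $\sum_t\lambda_t(\bs1'\bal_t-\frac12\bal_t'\bs Q_t(\bth)\bal_t)$ is continuous on $\Delta\times[0,C]^{TN}$, affine in $\bth$ and concave in $(\bal_t)_t$. By the minimax theorem, the minimizer $\bth$ is part of a saddle point. There each $\bal_t$ solves \eqref{eq:dual}, because $\lambda_t>0$, and $\bth$ maximizes $\sum_m\theta_mG_m$ over $\Delta$.
\end{proof}

The following is a weak form of known results on random polytopes \cite{GH}; see also \cite{Gronlund}. We include a short proof.

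\begin{lemma}
\label{lem:signs}
Assume \eqref{eq:range}. Let $n\le TN$, let $\bs\xi_1,\dots,\bs\xi_n$ be independent and uniform on $\{-1,1\}^{M-1}$, and define $\gamma>0$ by $\gamma^{-2}=16+32n/\ln M$. With probability at least $0.99$, for every $\bs y\in\{-1,1\}^n$ there is a probability vector $\bs\nu$ such that $y_i\,\bs\nu'\bs\xi_i\ge\gamma$ for all $i$.
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Let $L=\lceil\frac14\ln M\rceil$, and let $K$ be the least odd integer with $KL\ge n$. Then $K\le2+4n/\ln M$, so $K\le TN$ and $\gamma_0\triangleq(8K)^{-1/2}\ge\gamma$.

Fix $\bs y$. Form the matrix with rows $y_i\bs\xi_i'$, add independent uniform sign rows until there are $KL$ rows, and split the rows into $L$ blocks of size $K$. Call a column \emph{good} if its sum over each block is positive. The number $W$ of good columns is binomial with parameters $M-1$ and $2^{-L}$. Given which columns are good, these columns are independent. Each of their entries has mean $E|\sigma_1+\dots+\sigma_K|/K$, where the $\sigma_i$ are independent signs. Khinchin's inequality $E|\sum_{i\le K}\sigma_i|\ge\sqrt{K/2}$ \cite{Szarek} shows that this mean is at least $2\gamma_0$.

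Let $\bs\nu$ be uniform on the good columns. By Hoeffding's inequality, the probability that $W=0$ or that a given row has $\bs\nu$-average below $\gamma_0$ is at most
\[
E\,e^{-W/(16K)}\le\exp\Big(-\frac{(M-1)2^{-L}}{32K}\Big)\le e^{-7(TN)^2},
\]
where we used $(M-1)2^{-L}\ge M^{3/4}/4\ge250(TN)^3$. A union bound over at most $TN$ rows and $2^{TN}$ vectors $\bs y$ finishes the proof.
\end{proof}

\subsection{Proof to Proposition~\ref{prop:limited}}

(a) We have $\lambda_tJ_t\le r\lambda_vJ_t\le r\lambda_vJ_v\max\{1,J_t/J_v\}$.

(b) Each $J_t$ is positive, convex and Lipschitz, so it has finite one-sided derivatives in all feasible directions. At a minimizer of $\sum_tJ_t^p$, freeze $\lambda_t=J_t^{p-1}$. By the chain rule, the convex function $\sum_t\lambda_tJ_t(\cdot)$ has a non-negative derivative there in every feasible direction, so it is minimized there. Since $\lambda_tJ_t=J_t^p$, condition \eqref{eq:limited} holds with $r=1$.

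(c) A solution is optimal in $\bth$ for its own $\bla$, so it is a conic solution. It is also optimal in $\bla$ for its own $\bs J$. If $a=T/r_\lambda$, then $\bla=r_\lambda\bs1$ and the claim is clear. Otherwise the constraint $\sum_t1/\lambda_t\le a$ is strictly feasible within the box and has a Lagrange multiplier $\omega\ge0$. Thus $\lambda_t=h(J_t)$, where
\[
h(J)=\min\big\{r_\lambda,\max\{1,\sqrt{\omega/J}\}\big\}.
\]
The function $h(J)$ is non-increasing, which gives \eqref{eq:limited} with $p=r=1$ when $J_t\ge J_v$. The function $Jh(J)$ is non-decreasing, which gives it when $J_t\le J_v$. \qed

\subsection{Proof to Theorem~\ref{thm:main}}

\subsubsection{The problem}

Set
\[
s=\lceil\eta T\rceil,\qquad\pi=\eta T/s,\qquad b=2/\sqrt d,\qquad g=b\,(s/T)^{1/(2q)} .
\]
Since $\eta\le1/4$ and $T\ge2$, we have $s\le T/2$. Choose a set $V$ of $s$ tasks, the minority, and let $B$ be its complement. In each task, $Y$ is a uniform sign and $X=(Y\bs Z,j)$. The tag $j$ is uniform on $\{1,\dots,100(TN)^2\}$, and $Y$, $j$, $\bs Z$ are independent. The law of $\bs Z$ is as follows.
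\begin{itemize}
\item For $t\in B$, $\bs Z=(0,b,\dots,b)$.
\item For $t\in V$, $\bs Z=(g,\bs\xi)$, where $\bs\xi$ is indexed by $2,\dots,M$. With probability $\pi$ the example is \emph{noisy}, and $\bs\xi$ is uniform on $\{-1,1\}^{M-1}$. Otherwise $\bs\xi=\bs1$.
\end{itemize}
For the kernels \eqref{eq:kernels}, a linear function $w(x)=\bs\beta'\bs z$ with $\bs\beta$ supported on the support of $\bth$ belongs to $\mathcal H_{\bth}$, and
\begin{equation}
\|w\|_{\bth}^2\le\sum_{m:\,\theta_m>0}\beta_m^2/\theta_m .
\label{eq:linear}
\end{equation}
Take $\bth^*=(\frac12,\frac12,0,\dots,0)$, with $w_t^*=z_2/b$ on $B$ and $w_t^*=z_1/g$ on $V$. Then $Yw_t^*(X)=1$. Moreover $d_t\le d/2$ on $B$ and $d_t\le(d/2)(T/s)^{1/q}$ on $V$. By the triangle inequality for $\mu_q$, the problem lies in $\mathcal P_q(d)$.

\subsubsection{A typical sample}

Let $n$ be the number of noisy training examples, so that $E[n]=\eta TN$, and let $\gamma$ be as in Lemma~\ref{lem:signs}. Consider the following events.
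\begin{itemize}
\item Fact 1: all training tags are distinct.
\item Fact 2: $n\le20\eta TN$.
\item Fact 3: some probability vector $\bs\nu$ on $\{2,\dots,M\}$ has $\bs\nu'\bs\xi\ge\gamma$ for all training examples of all tasks in $V$.
\item Fact 4: any two of these examples satisfy $\bs\xi'\tilde{\bs\xi}/(M-1)\ge-g^2$.
\end{itemize}
Fact 1 fails with probability at most $0.005$, by a union bound, and Fact 2 with probability at most $0.05$, by Markov's inequality. Fact 3 fails with probability at most $0.01$: condition on which examples are noisy, apply Lemma~\ref{lem:signs} to them, and note that the others have $\bs\nu'\bs\xi=1$. For Fact 4, only pairs containing a noisy example matter. As $g^2\ge4/(TN)$, Hoeffding's inequality bounds the failure probability by $(TN)^2\exp(-8(M-1)/(TN)^2)<0.01$.

Thus all four facts hold with probability at least $0.9$. We fix such a sample, and the remaining argument is deterministic. Since $\eta\ge\eps$ and $d\ge64$, Fact 2 gives
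\begin{equation}
\gamma^{-2}\le16+640\,d\eta/\eps\le641\,d\eta/\eps .
\label{eq:gamma}
\end{equation}

\subsubsection{The first kernel is not used}

Fix $C>0$ and a $(p,r)$-limited conic solution, and take $\bal_t$ from Lemma~\ref{lem:kkt}. Define
\[
S_V=\sum_{t\in V}\lambda_tA_t^2,\qquad S_B=\sum_{t\in B}\lambda_tA_t^2,\qquad H_m=\sum_{t\in V}\lambda_t\bal_t'\bs Q_t^m\bal_t,\qquad H=\max_{m\ge2}H_m .
\]
By Fact 1, $\bs Q_t^m$ has unit diagonal, and its off-diagonal entries are the products of the $m$-th coordinates of the corresponding vectors $\bs Z$.

\emph{The minority.} For $t\in V$ and $m\ge2$, we have $\bal_t'\bs Q_t^m\bal_t=(\sum_i\alpha_t^i\xi_{t,m}^i)^2$. Average this over $m$ with weights $\bs\nu$. Jensen's inequality, Fact 3 and $\alpha_t^i\ge0$ give
\begin{equation}
H\ge\gamma^2S_V .
\label{eq:H1}
\end{equation}
Averaging uniformly over $m\ge2$ and using Fact 4 gives $H\ge\sum_{t\in V}\lambda_t\|\bal_t\|_2^2-g^2S_V$. Since $\bs Q_t^1=g^2\bs1\bs1'+(1-g^2)\bs I$, it follows that
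\begin{equation}
H_1\le g^2S_V+\sum_{t\in V}\lambda_t\|\bal_t\|_2^2\le H+2g^2S_V .
\label{eq:H2}
\end{equation}

\emph{The majority.} For $t\in B$, we have $\bs Q_t^1=\bs I$, and $\bs Q_t^m=b^2\bs1\bs1'+(1-b^2)\bs I$ for all $m\ge2$. With $\zeta=(1-\theta_1)b^2$, the matrix $\bs Q_t(\bth)=\zeta\bs1\bs1'+(1-\zeta)\bs I$ is positive definite. The maximizer in \eqref{eq:dual} is therefore unique, and by symmetry it is $(A_t/N)\bs1$, where
\[
A_t=\min\Big\{CN,\ \frac1{\zeta+(1-\zeta)/N}\Big\}\ge\min\{CN,d/5\}.
\]
The last step uses $\zeta\le4/d$ and $N\ge d$. All tasks in $B$ have the same objective $J_B$, and \eqref{eq:A} gives
\begin{equation}
J_B\ge\tfrac12\min\{CN,d/5\}.
\label{eq:JB}
\end{equation}
The contribution of $B$ to $G_m$ is the same for all $m\ge2$. It exceeds the contribution of $B$ to $G_1$ by $b^2(1-1/N)S_B\ge b^2S_B/2$.

\emph{Comparison.} Suppose that $\theta_1>0$. Then $G_1$ is maximal, so $H_1\ge H+b^2S_B/2$. Together with \eqref{eq:H2}, this yields
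\begin{equation}
S_B\le4\,(s/T)^{1/q}S_V .
\label{eq:compare}
\end{equation}
Every $m\ge2$ with $\theta_m>0$ has $G_m$ maximal, and hence $H_m=H$. We also have $H_1\ge H$. By \eqref{eq:H1} and \eqref{eq:A},
\begin{equation}
\gamma^2S_V\le H\le\sum_m\theta_mH_m=\sum_{t\in V}\lambda_t\|w_t\|_{\bth}^2\le\sum_{t\in V}\lambda_tA_t .
\label{eq:small}
\end{equation}
Let $D=\min\{CN,2/\gamma^2\}$ and $V_0=\{t\in V:A_t\le D\}$. We claim that
\begin{equation}
S_V\le D\sum_{t\in V_0}\lambda_tA_t .
\label{eq:trunc}
\end{equation}
If $D=CN$, then $V_0=V$ and the claim is immediate. Otherwise $\gamma^2=2/D$, and \eqref{eq:small} gives $2S_V/D\le\sum_{t\in V_0}\lambda_tA_t+S_V/D$, which is again the claim.

By \eqref{eq:JB} and \eqref{eq:gamma},
\[
\frac D{J_B}\le\max\Big\{2,\frac{20}{\gamma^2d}\Big\}\le\kappa\triangleq12820\,\frac\eta\eps .
\]
Let $\lambda_B$ be the smallest weight in $B$. For $t\in V_0$ we have $J_t\le A_t\le\kappa J_B$, so \eqref{eq:limited} gives $\lambda_tA_t\le2\lambda_tJ_t\le2r\lambda_BJ_B\kappa^p$. Hence \eqref{eq:trunc} implies $S_V\le2sr\lambda_BJ_B^2\kappa^{p+1}$. On the other hand, $S_B\ge\frac T2\lambda_BJ_B^2$. Substituting both estimates into \eqref{eq:compare} gives
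\[
(T/s)^{1+1/q}\le16\,r\,\kappa^{p+1}.
\]
Write $u=u(p)$ and $z=r^{-1/(p+1)}\eps$. Taking $(p+1)$-th roots, we obtain
\[
z\,(T/s)^{1/u}\le16\,\kappa\,\eps=205120\,\eta .
\]
However, $1/u\le2$, so \eqref{eq:round} and \eqref{eq:eta} give $z(T/s)^{1/u}\ge\Psi_u(z)/4\ge250000\,\eta$. This contradiction proves that $\theta_1=0$.

\subsubsection{The error}

Let $t\in V$. Its training inputs have $|z_m|=1$ for $m\ge2$, so the tag term of these kernels vanishes. As $\theta_1=0$, the classifier has the form $w_t(x)=\sum_{m\ge2}\beta_mz_m$. On a fresh noisy example, $Yw_t(X)=\sum_{m\ge2}\beta_m\xi_m$ is symmetric about zero, so it is non-positive with probability at least $1/2$. Therefore
\[
er(\bs w)\ge\frac sT\cdot\frac\pi2=\frac\eta2 .
\]
Finally, \eqref{eq:limited} was used only for $t\in V$ and $v\in B$. If $\bla$ is fixed, let $V$ consist of $s$ tasks of smallest weight. Then \eqref{eq:limited} holds for these pairs with $p=r=1$, which proves the last assertion. \qed

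\subsection{Proof to Theorem~\ref{thm:all}}

We give two families of problems, in which all tags equal $1$. In each family, certain points receive independent uniform labels, and each such label is absent from the training sample with probability at least $1/2$. Averaged over the labels and the sample, any learner then errs on each such point with probability at least $1/4$.

\emph{The term $d/N$.} Let $D$ be the power of two in $(d/2,d]$. Let $\bs h_1,\dots,\bs h_D$ be the rows of a Hadamard matrix of order $D$, padded with zeros to length $M$. Each task puts mass $1/(2N)$ on each of $\bs h_2,\dots,\bs h_D$ and the remaining mass on $\bs h_1$. Labels are drawn independently for each task and point. Any labels $y_1,\dots,y_D$ are reproduced by $\bs\beta=D^{-1}\sum_iy_i\bs h_i$, and $\|\bs\beta\|_2=1$. With $\bth^*$ uniform on the first $D$ coordinates, \eqref{eq:linear} gives $d_t\le D\le d$. The average error is at least $(D-1)/(8N)\ge d/(32N)$.

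\emph{The term $\Psi_q(\eps)$.} Let $\eta=\min\{1/4,\Psi_q(\eps)/1000\}$. If $\eta<1/N$, the first family already gives error $\gtrsim\eta$. Otherwise let $s=\lceil\eta T\rceil$, $\pi=\eta T/s$ and $n=\lceil2\eta TN\rceil\le3\eta TN$. Fix vectors $\bs\xi_1,\dots,\bs\xi_n$ for which the conclusion of Lemma~\ref{lem:signs} holds. Each of the first $s$ tasks puts mass $\pi/n$ on each point $(0,\bs\xi_i)$, whose random label $y_i$ is common to these tasks. All remaining mass, in all tasks, lies on $(1,0,\dots,0)$ with label $1$.

Given the labels, take $\bs\nu$ from Lemma~\ref{lem:signs} and put $\bth^*=(\frac12,\frac12\bs\nu)$. Use $w_t^*=z_1+\gamma^{-1}\sum_{m\ge2}\nu_mz_m$ for $t\le s$, and $w_t^*=z_1$ for $t>s$. All margins are at least $1$. By \eqref{eq:linear}, $d_t\le2+2\gamma^{-2}\le34+192\,d\eta/\eps$ for $t\le s$, and $d_t\le2$ otherwise. By \eqref{eq:round} with $u=q$ and $z=\eps$,
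\[
\mu_q(d_1,\dots,d_T)\le34+192\,\frac{d\eta}\eps\Big(\frac sT\Big)^{1/q}\le34+\frac{384\,d\eta}{\Psi_q(\eps)}\le34+0.384\,d\le d .
\]
Each point $(0,\bs\xi_i)$ occurs $sN\pi/n\le1/2$ times in the entire sample in expectation. The average error is therefore at least $s\pi/(4T)=\eta/4$. The larger of the two lower bounds gives the theorem. \qed

\subsection{Proof to Corollary~\ref{cor:lower}}

Let $\eta$ be the right-hand side of \eqref{eq:eta}. By Theorem~\ref{thm:all}, it suffices to show that the worst-case error is $\gtrsim\eta$. If $\eta\ge\eps$, this follows from Theorem~\ref{thm:main}. Otherwise $\eta\le\min\{1,\eps\}\le\min\{1,\Psi_q(\eps)\}$, and it follows from Theorem~\ref{thm:all}. \qed

\subsection{Proof to Proposition~\ref{prop:moment}}

Almost surely $y_t^iw_t^*(x_t^i)\ge1$ for all $t$ and $i$. Take $\bal_t$ from Lemma~\ref{lem:kkt}. The Cauchy--Schwarz inequality in $\mathcal H_{\bth^*}$ gives
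\[
J_t\le A_t\le\sum_i\alpha_t^iy_t^iw_t^*(x_t^i)\le\sqrt{d_t\,\bal_t'\bs Q_t(\bth^*)\bal_t}.
\]
Consequently
\[
\sum_t\lambda_t\frac{J_t^2}{d_t}\le\sum_m\theta_m^*G_m\le\sum_m\theta_mG_m=\sum_t\lambda_t\|w_t\|_{\bth}^2\le2\sum_t\lambda_tJ_t ,
\]
as claimed. \qed

\subsection{Proof to Theorem~\ref{thm:margin}}

We combine the sampling argument of \cite{SFBL} with the Gaussian PAC-Bayes argument of \cite{LST}, using the exponential moment bound of \cite{Catoni}. One list of sampled kernels serves all tasks. Each task cuts this list into blocks of its own length and takes a majority vote over the blocks.

For $C\ge1$, a coordinate vector is feasible in \eqref{eq:dual}, so $J_t\ge1/2$. If $\tau<1$, then $e^{-\tau/J_t}\ge e^{-2}$ and there is nothing to prove. Assume $\tau\ge1$ and put $K=\lceil1500\tau\rceil$. Choose measurable feature maps $\phi_m:\mathcal X\to\ell_2$ for the kernels. For $\bs g\in\mathbb R^{\mathbb N}$, let $\langle\bs g,\phi_m(x)\rangle$ be the sum of the coordinate series if it converges, and $0$ otherwise. For each $x$, it converges almost surely under the Gaussian laws below.

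\emph{Auxiliary hypotheses.} A hypothesis $h$ consists of indices $m_1,\dots,m_K\in\{1,\dots,M\}$ and, for each task $t$, an integer $n_t\ge1$ and sequences $\bs g_{t,1},\dots,\bs g_{t,K}\in\mathbb R^{\mathbb N}$. Task $t$ uses the first
\[
\ell_t=\min\{\lfloor K/n_t\rfloor,\ \lceil2\log_2N\rceil\}
\]
consecutive blocks $I\subseteq\{1,\dots,K\}$ of length $n_t$. Each block defines
\[
F_{t,I}(x)=n_t^{-1/2}\sum_{j\in I}\langle\bs g_{t,j},\phi_{m_j}(x)\rangle .
\]
The loss $l_t(h;x,y)$ is $1$ if at least $\ell_t/2$ blocks have $yF_{t,I}(x)\le1/4$, and $0$ otherwise. Under the prior $\Pi$, all components are independent. The indices are uniform, $\Pi\{n_t=n\}=2^{-n}$, and every coordinate of every $\bs g_{t,j}$ is $\mathcal N(0,1/256)$.

Let $\widehat L(h)$ be the sum of the $TN$ training losses, and let $L(h)$ be its expectation. These losses are independent and take values in $\{0,1\}$, so $E\exp((1-e^{-1})L(h)-\widehat L(h))\le1$. Integrate over $\Pi$, and apply Markov's inequality and the change-of-measure inequality $E_\Gamma f\le\mathrm{KL}(\Gamma\|\Pi)+\ln E_\Pi e^f$. With probability at least $1-\delta$, all distributions $\Gamma$ on hypotheses then satisfy
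\begin{equation}
(1-e^{-1})\,E_\Gamma L\le E_\Gamma\widehat L+\mathrm{KL}(\Gamma\|\Pi)+\ln(1/\delta).
\label{eq:pacbayes}
\end{equation}

\emph{The posterior.} Given $\bth$ and $C\ge1$, put $\bs v_t^m=\sum_i\alpha_t^iy_t^i\phi_m(x_t^i)$. Then
\[
w_t(x)=\sum_m\theta_m\langle\bs v_t^m,\phi_m(x)\rangle,\qquad\sum_m\theta_m\|\bs v_t^m\|^2=\|w_t\|_{\bth}^2\le2J_t .
\]
Under $\Gamma$, draw the indices independently from $\bth$, and set $n_t=\lceil512J_t\rceil\le514J_t$. Given the indices, draw the $\bs g_{t,j}$ as under $\Pi$, but shift $\bs g_{t,j}$ by $\bs v_t^{m_j}/\sqrt{n_t}$ for $j\le n_t\ell_t$. A shift by $\bs v\in\ell_2$ has relative entropy $128\|\bs v\|^2$. By the chain rule,
\begin{equation}
\mathrm{KL}(\Gamma\|\Pi)\le K\ln M+\sum_t\big(n_t\ln2+128\,\ell_t\|w_t\|_{\bth}^2\big)\lesssim\tau\ln M+\ln N\sum_tJ_t .
\label{eq:KL}
\end{equation}

\emph{Accuracy of the vote.} Fix $t$ and $(x,y)$. Under $\Gamma$, the values $F_{t,I}(x)$ of the different blocks are independent. Each has mean $w_t(x)$ and variance at most $2J_t/n_t+1/256\le1/128$. By Chebyshev's inequality, a block deviates from $w_t(x)$ by $1/4$ or more with probability at most $1/8$. The probability that at least $\ell_t/2$ blocks do so is at most
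\[
e_t\triangleq2^{\ell_t}8^{-\ell_t/2}=2^{-\ell_t/2}\le\frac1N+2\cdot2^{-K/(2n_t)}\le\frac1N+2e^{-\tau/J_t}.
\]
This includes the case $\ell_t=0$. Outside this event, the loss is $1$ if $yw_t(x)\le0$, and it is $0$ if $yw_t(x)\ge1/2$. Therefore
\[
\mathbb I\{yw_t(x)\le0\}-e_t\le E_\Gamma\,l_t(h;x,y)\le\mathbb I\{yw_t(x)<1/2\}+e_t .
\]
The total hinge loss of task $t$ is at most $J_t/C\le J_t$, so at most $2J_t$ of its training examples have $yw_t(x)<1/2$. Thus
\[
E_\Gamma L\ge TN\,er(\bs w)-N\sum_te_t,\qquad E_\Gamma\widehat L\le2\sum_tJ_t+N\sum_te_t .
\]
Insert these estimates and \eqref{eq:KL} into \eqref{eq:pacbayes}, and divide by $TN$. The term $1/N$ in $e_t$ is absorbed because $J_t\ge1/2$. \qed

\subsection{Proof to Theorem~\ref{thm:model}}

We first convert bounds on the sorted objectives into bounds on the error.

\begin{lemma}
\label{lem:sorted}
Fix $d\ge1$ and one or two pairs $(a_j,u_j)$ with $a_j>0$ and $u_j\in[1,\infty]$. With probability at least $1-\delta$, the following holds for all $\bth\in\Delta$ and $C\ge1$. If
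\[
\sum_tJ_t\le3Td\qquad\text{and}\qquad J_{(s)}\le3d\,\max_ja_j(T/s)^{1/u_j}\quad\text{for all }s,
\]
then $er(\bs w)\lesssim d\ln N/N+\sum_j\overline\Psi_{u_j}(a_j\eps)+\ln(1/\delta)/(TN)$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:margin} with $\tau=3d\max_ja_jx_j$, where the numbers $x_j>0$ are deterministic. Then
\[
\frac1T\sum_te^{-\tau/J_t}+\frac{\tau\ln M}{TN}\le\sum_j\Big(\frac1T\sum_{s=1}^Te^{-x_j(s/T)^{1/u_j}}+3x_ja_j\eps\Big).
\]
Consider one summand, drop the index $j$, and write $z=a\eps$ and $\Psi=\Psi_u(z)$. There are two choices of $x$.

First take $x=(\Psi/z)\ln N$. By \eqref{eq:fixed}, each exponential with $s\ge T\Psi$ is at most $1/N$, and fewer than $T\Psi$ indices remain. The summand is at most $1/N+\Psi+3\Psi\ln N$.

If $u<\infty$, we may instead take $x=u\,z^{-1/(u+1)}$. The average over $s$ is at most
\[
\int_0^\infty e^{-xv^{1/u}}\,dv=x^{-u}\int_0^\infty v^ue^{-v}\,dv\le(u/x)^u=z^{u/(u+1)},
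\]
since the gamma integral is at most $u^u$ for $u\ge1$. The summand is then at most $4u\,z^{u/(u+1)}$. Taking the better choice for each $j$ proves the lemma.
\end{proof}

Let $(\bla,\bth)$ be a saddle point of Problem~\eqref{eq:model}. Almost surely $J_t(\bth^*)\le d_t/2$ for all $t$. By H\"older's inequality,
\begin{equation}
\sum_tJ_t\le\sum_t\lambda_tJ_t\le\frac12\sum_t\lambda_td_t\le\frac T2\,\mu_{q^*}(\bla)\,d\le Td .
\label{eq:value}
\end{equation}
Let $S$ be a set of $n\ge1$ tasks, and put $J_S=\min_{t\in S}J_t$. We bound $J_S$ in two cases.

Suppose first that $\lambda_t<r$ for all $t\in S$. Let $\tilde\lambda_t=1+(T/n)^{1/q^*}\,\mathbb I\{t\in S\}$, so that $\mu_{q^*}(\tilde{\bla})\le2$. A sufficiently short step from $\bla$ towards $\tilde{\bla}$ stays in $\Lambda$: the coordinates in $S$ have slack below $r$, and the others move towards $1$. Since $\bla$ maximizes $\bla'\bs J$ over $\Lambda$, we get $\tilde{\bla}'\bs J\le\bla'\bs J\le Td$. Thus $n(T/n)^{1/q^*}J_S\le Td$, that is,
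\begin{equation}
J_S\le d\,(T/n)^{1/q}.
\label{eq:free}
\end{equation}

Suppose next that $\lambda_t=r$ for all $t\in S$. Proposition~\ref{prop:moment} and \eqref{eq:value} give $rJ_S^2\sum_{t\in S}1/d_t\le2Td$. The mean of $d_t$ over $S$ is at most $d(T/n)^{1/q}$, so by convexity $\sum_{t\in S}1/d_t\ge n/(d(T/n)^{1/q})$. Hence
\begin{equation}
J_S\le d\sqrt{2/r}\,(T/n)^{(1+1/q)/2}=d\sqrt{2/r}\,(T/n)^{1/u(1)}.
\label{eq:capped}
\end{equation}

Among the $s$ tasks with the largest objectives, at least $s/2$ fall under the same case. Since $q\ge1$ and $u(1)\ge1$, inequalities \eqref{eq:free} and \eqref{eq:capped} yield
\[
J_{(s)}\le3d\,\max\big\{(T/s)^{1/q},\ r^{-1/2}(T/s)^{1/u(1)}\big\}.
\]
For $r=\infty$ only the first case occurs. Lemma~\ref{lem:sorted} and \eqref{eq:value} now give \eqref{eq:upper}. \qed

\subsection{Proof to Theorem~\ref{thm:path}}

Write $u=u(p)$. The conditions $p\ge1/q$ and $p\le q$ are equivalent to $u\ge1$ and $u\ge p$, respectively. By Proposition~\ref{prop:limited}(b), whose proof applies to arbitrary kernels, we may use Proposition~\ref{prop:moment} with $\bla=\bs J^{p-1}$. This gives
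\[
\frac1T\sum_t\frac{J_t^{p+1}}{d_t}\le2\,\mu_p(\bs J)^p\le2\,\mu_u(\bs J)^p .
\]
Since $(p+1)/u=1+1/q$, H\"older's inequality gives
\[
\mu_u(\bs J)^{p+1}=\mu_{u/(p+1)}\big(\bs J^{p+1}\big)\le\Big(\frac1T\sum_t\frac{J_t^{p+1}}{d_t}\Big)\,\mu_q(d_1,\dots,d_T)\le2d\,\mu_u(\bs J)^p .
\]
Thus $\mu_u(\bs J)\le2d$. It follows that $\sum_tJ_t\le2Td$ and that $J_{(s)}\le2d\,(T/s)^{1/u}$ for all $s$. Lemma~\ref{lem:sorted}, with the single pair $(1,u)$, completes the proof. \qed

\end{document}
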